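# Batch averages and averaging layers for optimal mixed-batch discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed-batch GAN of Lucas, Tallec, Verbeek and Ollivier, the discriminator receives $B$ samples and predicts which fraction of them is real. Samples interact only through batch averages, which are recomputed from layer to layer. We ask how many averages are needed to reproduce the optimal discriminator on every batch, to within the posterior standard deviation of a uniformly drawn mixing ratio. For each fixed number $r$ of averaging layers, $O((\log B)^{2/r})$ averages suffice for all continuous densities on a compact space. We prove a matching lower bound when the likelihood ratio runs from $0$ to $\infty$ along a path, as it does for two linear densities on an interval. In that case every additional averaging layer lowers the exponent. The lower bound allows arbitrary continuous features and exact real arithmetic. With unrestricted depth, the answer is $\log\log B$ up to a factor $O(\log\log\log B)$.

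## 1. Introduction

A discriminator that sees a whole batch can compare distributions rather than single samples. Lucas et al. (2018) built a generative adversarial network (GAN) on this idea. A ratio $p$ is drawn at random, each of $B$ samples is real with probability $p$, and the discriminator predicts the fraction of real samples. They computed the optimal discriminator $D^*$ of this game. They also proposed an architecture whose layers combine the features of each sample with their averages over the batch, and proved that it approximates every continuous symmetric function.

Universality does not say how much must be averaged, or why averaging should be repeated. A single averaging layer is already universal (Zaheer et al., 2017). For general symmetric functions of $B$ scalars, that layer needs $B$ averages (Wagstaff et al., 2022). But the game does not call for a general symmetric function. It calls for $D^*$.

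We determine the cost of this function, for the uniform prior on $p$. Errors are measured on every batch, relative to the uncertainty that the batch leaves about $p$. Our contributions are as follows.

- For fixed $r$, we construct a network with $r$ averaging layers and $O((\log B)^{2/r})$ averages in total, whose error is a vanishing fraction of the posterior standard deviation.
- We prove that this number is optimal when the likelihood ratio runs from $0$ to $\infty$ along a path. With a small enough constant times $(\log B)^{2/r}$ averages, the error on some batch exceeds the posterior standard deviation by a factor close to $\sqrt B$.
- We give a general reduction from networks on finite batches to adaptive linear measurements of a probability measure. It needs no bound on weights, Lipschitz constants or numerical precision.

The cost is therefore of order $\log^2B$ with one averaging layer, $\log B$ with two, and $\log^{2/3}B$ with three. Repeated averaging, the distinctive design choice of Lucas et al., is provably useful for the function that their own game asks the network to learn.

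## 2. Related work

Batch statistics were used in discriminators by Salimans et al. (2016) and Karras et al. (2018). Lin et al. (2018) analysed discriminators that receive several samples from the same source. These works do not bound the number of statistics required.

Many lower bounds for set networks concern one pooling step. Wagstaff et al. (2019; 2022) show that, for scalar inputs, latent dimension $B$ is necessary and sufficient for universality. Since $D^*$ depends on one scalar per sample, their result gives the upper bound $B$ in our problem. Syed et al. (2026) give lower bounds for vector inputs and for Janossy pooling. Zweig & Bruna (2022) prove an exponential lower bound for analytic activations, and mention stacked equivariant layers as an extension. Bhattacharyya (2026) bounds the parameter count of stacked networks on Boolean inputs, assuming that averages are corrupted by noise. We allow stacked layers and exact averages, and obtain matching bounds for each fixed number of layers. We know of no earlier lower bound for $D^*$.

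Several ingredients of our proofs are classical. Trade-offs between rounds and queries appear in parallel root search (Gal & Miranker, 1977) and multi-pass selection (Munro & Paterson, 1980). Polynomial summaries of a likelihood are used by Huggins et al. (2017). The exponent for $r=1$ is reminiscent of root-exponential rates in rational approximation (Newman, 1964). Hiding a perturbation in the kernel of linear measurements is standard in information-based complexity (Traub & Woźniakowski, 1980). Lemma 4 is a variant of the equal-weight quadrature theorem of Kane (2015), and uses his staircase paths.

## 3. Mixed batches and batch averages

### 3.1. The optimal discriminator and its natural scale

Let $p_1$ and $p_2$ be the real and generated densities. Throughout, they are continuous on a compact set $Y\subset\mathbb R^{d}$, with $p_1+p_2>0$. The optimal single-sample discriminator is $u=p_1/(p_1+p_2)$. For a batch $y=(y_1,\dots,y_B)$, write $u_b=u(y_b)$.

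The ratio $p$ is uniform on $[0,1]$. Its posterior density is proportional to the log-concave function

$$L(p)=\prod_{b=1}^B\ell_{u_b}(p),\qquad \ell_u(p)=pu+(1-p)(1-u).$$

Let $M(y)$ and $s(y)$ be the posterior mean and standard deviation. Both are continuous, and $s>0$.

Lucas et al. (2018, Section 3.2) show that $D^*(y)$ is the posterior mean of the fraction of real samples. Given that $k$ samples are real, $p$ is independent of $y$ and has mean $(k+1)/(B+2)$. Hence

$$D^*(y)=\frac{(B+2)M(y)-1}{B},\qquad |D^*(y)-M(y)|\le\frac1B. \tag{1}$$

We measure errors in units of $s(y)$. If $|D-D^*|\le\varepsilon s$, then $(BD+1)/(B+2)$ estimates $p$ with conditional squared risk at most $1+\varepsilon^2$ times the Bayes risk, on every batch.

### 3.2. Counting batch averages

**Definition 1.** *Let $r,W\ge1$. An $(r,W)$-network computes*

$$m_t=\frac1B\sum_{b=1}^B\phi_t(y_b,m_1,\dots,m_{t-1})\in\mathbb R^{w_t},\qquad t=1,\dots,r,$$

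*with $w_1+\dots+w_r\le W$, and outputs the scalar*

$$D(y)=\frac1B\sum_{b=1}^B\phi_{r+1}(y_b,m_1,\dots,m_r).$$

*The maps $\phi_t$ are arbitrary continuous functions. They may depend on $B$, $p_1$ and $p_2$.*

This matches the architecture of Lucas et al. Their layer applies a nonlinearity to $\beta+x_b\Lambda+\rho(x)\Gamma$, where $\rho(x)$ is the batch average, and their output is a final average. The term $\rho(x)\Gamma$ is determined by $\operatorname{rank}\Gamma$ scalar averages. A network with $r$ layers in which $\Gamma\ne0$, of total rank $W$, is thus an $(r,W)$-network, however many ordinary layers it has.

Conversely, every $(r,W)$-network is a uniform limit of such networks with sigmoid nonlinearities. By Cybenko (1989), ordinary layers can approximate each $\phi_t$ while carrying $y_b$ and the earlier averages forward. The $t$-th averaging step then needs a matrix $\Gamma$ of rank at most $w_t$. Both theorems below therefore apply to the original architecture.

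## 4. The cost of the optimal discriminator

### 4.1. Few averages suffice

**Theorem 1.** *There is an absolute constant $C$ with the following property. For each fixed $r\ge1$ there is a sequence $\varepsilon_B\to0$ such that, for all $B\ge2$ and all $p_1,p_2$, some $(r,W)$-network with $W\le Cr(\log B)^{2/r}$ satisfies*

$$|D(y)-D^*(y)|<\varepsilon_B\,s(y)\qquad\text{for all }y\in Y^B.$$

The proof is in Section 6. Its main task is to locate the posterior mode on the logit scale, starting from an interval of length about $\log B$.

A layer with $k$ averages divides the length of a long interval by about $k$, using signs of the derivative of the log-likelihood. It raises the length of a short interval to a power of order $k$, using Taylor coefficients. Reaching constant length takes a total factor of $\log B$, and going on to length $1/B$ takes another. This leads to $k^r\approx\log^2B$.

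### 4.2. No network does better

Call the pair $(p_1,p_2)$ *full* if there is a continuous path $t\mapsto y(t)$ in $Y$ with $u(y(t))=t$ for all $t\in[0,1]$. An example is $p_1(y)=2y$ and $p_2(y)=2(1-y)$ on $[0,1]$.

**Theorem 2.** *For each $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $B_\gamma$ with the following property. Let $(p_1,p_2)$ be full, $B\ge B_\gamma$ and $r\ge1$. For every $(r,W)$-network $D$ with*

$$W\le \frac{c_\gamma}{r}(\log B)^{2/r},$$

*there is a batch $y$ such that*

$$|D(y)-D^*(y)|\ge B^{-\gamma}\qquad\text{and}\qquad s(y)\le\frac{2\log B}{\sqrt B}.$$

The proof is in Section 7 and has three steps.

First, we replace batches by probability measures, on which averages act linearly. Rounding a measure to a batch could change the output arbitrarily, since the features have no prescribed modulus of continuity. We therefore reserve a few samples and use Brouwer's theorem to cancel the rounding error exactly.

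Second, we consider measures whose log-likelihood ratios are spread over a range of order $\log B$. For these, maximizing the likelihood amounts to finding a smoothed quantile.

Third, an adversary maintains a segment of measures that all give the same averages. We attach a resolution to the interval covered by their maximizers. Each layer multiplies the resolution by at most $O(rW)$, while the network must raise it from about $1/\log B$ to about $\log B$.

### 4.3. Every averaging layer counts

**Corollary 1.** *Fix a full pair and any $A>0$. Let $W_r(B)$ be the least $W$ for which some $(r,W)$-network satisfies $|D-D^*|\le As$ on all batches. As $B\to\infty$,*

$$W_r(B)=\Theta\big((\log B)^{2/r}\big)\qquad\text{for each fixed }r,$$

*and*

$$\Omega\Big(\frac{\log\log B}{\log\log\log B}\Big)\le\min_rW_r(B)\le O(\log\log B).$$

*The same holds with $A=B^\kappa$, for any fixed $\kappa\in(0,1/2)$.*

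*Proof.* The first claim combines Theorem 1 with Theorem 2, taking $\gamma<1/2-\kappa$ in the last case. For unrestricted depth, empty layers can be dropped, so we may assume $r\le W$. Theorem 2 then forces $(W^2/c_\gamma)^W>\log^2B$, which gives the lower bound. The upper bound is proved at the end of Section 6. □

## 5. Conclusion

The optimal mixed-batch discriminator needs far fewer averages than a general symmetric function. For full pairs and a fixed number $r$ of averaging layers, the right number is of order $(\log B)^{2/r}$.

For unrestricted depth our bounds differ by a factor $\log\log\log B$, which we have not removed. The results concern representation rather than training, and count averages rather than all parameters. The lower bound is a worst-case statement over batches, as is the universality theorem that it refines. It says nothing about pairs with a bounded likelihood ratio.

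## 6. Supplementary material: proof of Theorem 1

We work directly with $(u_1,\dots,u_B)\in[0,1]^B$, so nothing depends on $p_1,p_2$. The *transcript* of a batch is the list of averages computed so far. The first lemma is a standard selection argument. It turns information contained in a transcript into a continuous function of it.

**Lemma 1.** *Let $Z$ be a compact metric space, and let $T:Z\to\mathbb R^n$, $f:Z\to\mathbb R$ and $h:Z\to(0,\infty)$ be continuous. Suppose that for each $m$ there is a number $g_m$ with $|g_m-f|<h$ on $T^{-1}(m)$. Then some continuous $g:\mathbb R^n\to\mathbb R$ satisfies $|g\circ T-f|<h$.*

*Proof.* The set where $|g_m-f|\ge h$ is compact, and its image under $T$ misses $m$. So $g_m$ is valid on a neighbourhood of $m$. Average these constants with a partition of unity subordinate to the neighbourhoods. □

### 6.1. The statistics

Append two fixed samples $u_{B+1}=0$ and $u_{B+2}=1$. This replaces $L$ by the strictly log-concave function $L^+(p)=p(1-p)L(p)$. Its maximizer $\hat p$ is continuous in the batch. Put $\hat\theta=\operatorname{logit}\hat p$.

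For $c\in(0,1)$, define

$$\tau_b(c)=\frac{c\,u_b}{\ell_{u_b}(c)}-c\in[-c,1-c],\qquad P_j(c)=\sum_{b=1}^{B+2}\tau_b(c)^j.$$

Computing $P_j(c)$ costs one batch average, and $c$ may be any continuous function of earlier averages. In the coordinate $z$ defined by $p=c+c(1-c)z$, we have

$$\frac{L^+(p)}{L^+(c)}=\prod_{b=1}^{B+2}\big(1+\tau_b(c)z\big). \tag{2}$$

Thus $P_1(c)$ has the sign of $\hat p-c$. The equation $P_1(\hat p)=0$ gives $1\le(B+2)\hat p\le B+1$, so $|\hat\theta|\le\log(B+1)$. Also $1/2\le P_2\le B+2$. Finally,

$$\operatorname{logit}p-\operatorname{logit}c=\log(1+(1-c)z)-\log(1-cz),$$

and the derivative of this expression in $z$ lies in $[2/3,2]$ for $|z|\le1/2$.

**Lemma 2.** *Let $j\ge2$ and $\delta\le e^{-4}$. Suppose that two batches share $P_1(c),\dots,P_j(c)$, and that $\hat\theta$ and $\hat\theta'$ are both within $\delta$ of $\operatorname{logit}c$. Then $|\hat\theta-\hat\theta'|\le\delta^{j/2}$.*

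*Proof.* The logarithmic derivative of (2) is

$$g(z)=\sum_b\frac{\tau_b}{1+\tau_bz}=\sum_{i=0}^{j-1}(-z)^iP_{i+1}+(-z)^j\sum_b\frac{\tau_b^{j+1}}{1+\tau_bz}.$$

On $|z|\le1/2$, the functions $g$ of the two batches differ by at most $4P_2|z|^j$, and each has derivative at most $-4P_2/9$. Their zeros $\hat z,\hat z'$ have absolute value at most $3\delta/2$. Therefore $|\hat z-\hat z'|\le9(3\delta/2)^j$, and

$$|\hat\theta-\hat\theta'|\le18(3\delta/2)^j\le\delta^{j/2}.\qquad\square$$

### 6.2. Locating the mode

A transcript has *precision* $\delta$ if any two batches that share it satisfy $|\hat\theta-\hat\theta'|\le\delta$. Lemma 1 then provides a continuous function $\bar\theta$ of the transcript with $|\bar\theta-\hat\theta|<\delta$. The empty transcript has precision $\delta_0=2\log(B+1)$.

Let $q=\lceil(e^4\delta_0)^{1/r}\rceil$. We use three kinds of layer, with evaluation points given on the logit scale.

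- **Search.** Cut $[\bar\theta-\delta,\bar\theta+\delta]$ into $2q^2$ equal cells and compute $P_1$ at all endpoints. The signs identify a cell containing $\hat\theta$, so the precision becomes $\delta/q^2$.
- **Refinement**, used when $\delta\le e^{-4}$. Compute $P_1,\dots,P_{2q^2}$ at $\bar\theta$. By Lemma 2, the precision becomes $\delta^{q^2}$.
- **Transition**, used when $\delta/q\le e^{-4}$. Cut the same interval into $2q$ equal cells and compute $P_1,\dots,P_{2q}$ at all endpoints. The signs identify a cell, and Lemma 2 at one of its endpoints gives precision $(\delta/q)^q$.

If $r=2h$, use $h$ searches followed by $h$ refinements. If $r=2h+1$, insert one transition between the two groups. Since $\delta_0/q^r\le e^{-4}$, the final precision is at most $\exp(-4q^r)\le1/B$. The number of averages is at most $6rq^2\le Cr(\log B)^{2/r}$.

Two batches with the same final transcript therefore have the following properties, with $k=2q$:

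(a) $|\hat\theta-\hat\theta'|\le1/B$;

(b) they share $P_1(c),\dots,P_k(c)$ at some $c$ whose logit is within $e^{-4}$ of both $\hat\theta$ and $\hat\theta'$.

### 6.3. From the mode to the mean

**Lemma 3.** *Along any sequence of pairs of batches satisfying (a) and (b), with $B\to\infty$ and $k\to\infty$, we have $|M-M'|/s\to0$.*

*Proof.* It suffices to prove the claim along a subsequence of any given subsequence. We may thus assume that the shared value $J=P_2(c)$ either tends to infinity or stays bounded.

*Case 1: $J\to\infty$.* We have

$$\tau_b(\hat p)=\tau_b(c)\,\frac{(1+(1-c)\hat z)(1-c\hat z)}{1+\tau_b(c)\hat z},$$

so $\hat J=P_2(\hat p)$ is within a constant factor of $J$. Put $x=\sqrt{\hat J}\,(p-\hat p)/(\hat p(1-\hat p))$. The posterior density of $x$ is proportional to

$$\prod_{b\le B}\big(1+\tau_b(\hat p)\,x/\sqrt{\hat J}\big),$$

on an interval containing $[-\sqrt{\hat J},\sqrt{\hat J}]$.

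Over $b\le B$, the numbers $\tau_b(\hat p)$ have sum $2\hat p-1$, sum of squares in $[\hat J-1,\hat J]$, and sum of absolute cubes at most $\hat J$. The product therefore tends to $e^{-x^2/2}$ locally uniformly. Log-concavity then gives uniform exponential tails, so the first two moments converge. Hence

$$s\sim\hat p(1-\hat p)/\sqrt{\hat J},\qquad M-\hat p=o(s).$$

The same holds for the second batch, and $s'$ is within a constant factor of $s$. By (a) and $\hat J\le B+2$, we also have $|\hat p-\hat p'|=o(s)$. The claim follows.

*Case 2: $J$ is bounded.* We may assume $c\to c_\infty\in[0,1]$. The number $P_1(c)=g(0)-g(\hat z)$ is bounded, because $|dg/dz|\le4J$ on $|z|\le1/2$.

The posterior density of $z$ is proportional to $F(z)=\prod_{b\le B}(1+\tau_b(c)z)$ on $[-1/(1-c),1/c]$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Thus, for complex $z$,

$$|F(z)|\le\exp\big((|P_1(c)|+1)|z|+J|z|^2/2\big).$$

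By Newton's identities, the polynomials $F$ of the two batches agree up to degree $k$. By Montel's theorem, along a subsequence both converge locally uniformly to the same entire function. This limit equals $1$ at $0$.

If $0<c_\infty<1$, the supports stay bounded. If $c_\infty=0$, only the right endpoint escapes. In that case $g(1)\le0$, since $\hat z<1$, and eventually

$$(\log F)'(1)=g(1)+\frac{c}{1-c}-\frac{1-c}{2-c}\le-\frac13.$$

Log-concavity gives a uniform exponential right tail. The case $c_\infty=1$ is symmetric.

Both posteriors of $z$ thus converge, with their first two moments, to the same nondegenerate law. The claim follows. □

Let $\varepsilon'_B$ be the supremum of $|M-M'|/s$ over pairs with the same final transcript. It is finite by compactness. For fixed $r$ we have $q\to\infty$, so Lemma 3 gives $\varepsilon'_B\to0$.

By Lemma 1, some continuous function $\tilde M$ of the transcript satisfies $|\tilde M-M|<(\varepsilon'_B+1/B)s$. Output $D=((B+2)\tilde M-1)/B$. By (1), this proves Theorem 1 with $\varepsilon_B=3(\varepsilon'_B+1/B)$. □

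For the upper bound at unrestricted depth in Corollary 1, take $q=2$ and the least even $r$ with $2^r\ge e^4\delta_0$. Let the last layer compute $k=\max(r,8)$ power sums. This uses $O(\log\log B)$ averages, and Lemma 3 still applies.

## 7. Supplementary material: proof of Theorem 2

We use only samples on the path given by fullness, and identify a sample with its value $u\in[0,1]$. Write $m_{r+1}$ for the output, and $V=W+1$ for the number of averages including the output.

### 7.1. From batches to measures

**Lemma 4.** *Let $\Phi$ be a continuous map from $[0,1]$ to a real vector space of dimension at most $V$. Let $K$ be the convex hull of its image, and let $N\ge V$ be an integer. There is a vector $v$ such that every point of $v+N(K-K)$ is a sum of exactly $8VN$ values of $\Phi$.*

*Proof.* Let $k$ be the dimension of $K$. The case $k=0$ is trivial. Otherwise, choose $t_0,\dots,t_k$ whose images span a simplex of maximal volume.

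The claim is invariant under affine changes of coordinates, so assume that $\Phi(t_0)=0$ and $\Phi(t_j)=e_j$ in $\mathbb R^k$. Replacing the vertex $e_j$ by $\Phi(t)$ multiplies the volume by $|\Phi(t)_j|$. Hence $K\subset[-1,1]^k$.

For $x\in[0,8N]$, define

$$S_j(x)=\lfloor x\rfloor e_j+\Phi\big(t_0+(x-\lfloor x\rfloor)(t_j-t_0)\big).$$

This is continuous in $x$ and satisfies $\|S_j(x)-xe_j\|_\infty\le2$. After padding with $\Phi(t_0)=0$, it is a sum of $8N$ values of $\Phi$.

The map $S(x)=\sum_jS_j(x_j)$ on $[0,8N]^k$ therefore satisfies $\|S(x)-x\|_\infty\le2N$. For $z\in[2N,6N]^k$, the map $x\mapsto z+x-S(x)$ sends $[0,8N]^k$ into itself. By Brouwer's theorem, $S(x)=z$ for some $x$. Take $v=(4N,\dots,4N)$ and pad with zeros. □

Define

$$R_{r+2}=V+3,\qquad R_t=8VR_{t+1}\ \ (1\le t\le r+1),\qquad R=R_1+\dots+R_{r+1}.$$

**Lemma 5.** *Suppose that $n=B-R>0$. There are functions $o_1,\dots,o_{r+1}$ with the following property. Given a probability measure $\mu$ on $[0,1]$, define recursively*

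$$m_t=\frac nB\int\phi_t(u,m_1,\dots,m_{t-1})\,d\mu(u)+o_t(m_1,\dots,m_{t-1}). \tag{3}$$

*For any continuous $\psi_1,\psi_2$ on $[0,1]$, there is a batch on which the network computes exactly $m_1,\dots,m_{r+1}$, and*

$$\Big|\sum_b\psi_i(u_b)-n\int\psi_i\,d\mu\Big|\le2R\|\psi_i\|_\infty,\qquad i=1,2.$$

*Proof.* The values $m_1,\dots,m_{t-1}$ determine the map

$$\Phi_t=\big(\phi_1,\ \phi_2(\cdot,m_1),\ \dots,\ \phi_t(\cdot,m_1,\dots,m_{t-1})\big).$$

Let $K_t$ be the convex hull of its image. Fix a vector $v_t$ given by Lemma 4 for $\Phi_t$ and $N=R_{t+1}$. In particular, $v_t\in R_tK_t$.

Reserve groups of $R_1,\dots,R_{r+1}$ samples. For $t\le r$, we choose group $t$ as a function of $m_1,\dots,m_t$ alone. These values determine $v_{t+1}$. Its projection $\bar v_{t+1}$ onto the first $t$ blocks belongs to $R_{t+1}K_t$. By Lemma 4, group $t$ can be chosen with $\Phi_t$-sum

$$v_t+R_{t+1}\Phi_t(0)-\bar v_{t+1}. \tag{4}$$

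Let $U_t$ be the multiset of samples in groups $1,\dots,t-1$. We claim that $o_t$ can be chosen so that

$$B(m_1,\dots,m_t)=n\int\Phi_t\,d\mu+\sum_{u\in U_t}\Phi_t(u)+v_t+(R_{t+1}+\dots+R_{r+1})\Phi_t(0). \tag{5}$$

The last block of (5) defines $o_t$, which depends only on $m_1,\dots,m_{t-1}$. By (4), the other blocks are exactly equation (5) at the preceding index. The claim follows by induction. At $t=r+1$, the last term of (5) is absent.

By Carathéodory's theorem, $\mu$ has the same integrals of $(\Phi_{r+1},\psi_1,\psi_2)$ as a probability measure with at most $V+3$ atoms. Multiply its weights by $n$ and round them down. Complete the resulting multiset to $n$ samples with copies of $0$.

This moves a total mass of at most $V+3$, so the error in the $\Phi_{r+1}$-sum lies in $R_{r+2}(K_{r+1}-K_{r+1})$. By Lemma 4, we can choose group $r+1$ to contribute $v_{r+1}$ minus this error.

The complete batch has $\Phi_{r+1}$-sum $B(m_1,\dots,m_{r+1})$. By induction over the layers, the network computes these values on it. The error for $\psi_i$ is at most $(R+2(V+3))\|\psi_i\|_\infty\le2R\|\psi_i\|_\infty$. □

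### 7.2. A family of hard measures

Fix $\lambda\ge100$. Let $\xi(w)=1/(1+e^{-w})$ and $a_0(w)=\xi(-w)$. Let $E$ be the space of measurable real functions $\sigma$ on $\mathbb R$ with $\|\sigma\|=\sup|\sigma|/a_0<\infty$. Define

$$H_\sigma(\theta)=\int\sigma(w)\,\xi(w-\theta)\,dw.$$

Call $a\in E$ *admissible* if $\|a-a_0\|\le1/2$. For such $a$, define a probability measure $\mu_a$ as follows. Place mass $\lambda^{-1}a(w)\xi(w)\,dw$ at

$$\bar u(w)=\frac{1+e^w}{1+2e^w},$$

and place the remaining mass at $0$. This is possible because $\int a_0\xi=1$. For continuous $f$,

$$\int f\,d\mu_a=f(0)+\frac1\lambda\int\big(f(\bar u(w))-f(0)\big)\,a(w)\,\xi(w)\,dw.$$

The second term is a linear functional of $a$ on $E$. We call it the *functional of $f$*.

For $p\in(0,1)$, put $\psi_p(u)=u/\ell_u(p)-1$. Then $|\psi_p|\le1/p$, and direct substitution gives

$$(1-p)(\log L)'(p)=\sum_b\psi_p(u_b),\qquad\int\psi_p\,d\mu_a=\frac{H_a(\log p)-\lambda}{\lambda}. \tag{6}$$

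For $\theta<0$ we have $H_{a_0}(\theta)=-\theta/(1-e^\theta)$, which lies between $|\theta|$ and $|\theta|+1$. For admissible $a$, the function $H_a$ is strictly decreasing, and

$$\frac14\le-H_a'(\theta)=\int a(w)\,\xi'(w-\theta)\,dw\le\frac32\qquad(\theta\le0). \tag{7}$$

The lower bound uses $\int a_0\xi'=1/2$ and the monotonicity of $a_0$. It follows that $H_a(\theta)=\lambda$ has a unique solution $\theta_a$, and that $\theta_a\in[-2\lambda,-\lambda/2]$. We call it the *root* of $a$.

We will use the following consequence of (7).

**Segment property.** *If $a+\sigma$ and $a-\sigma$ are admissible, then the roots of $a+x\sigma$, for $|x|\le1$, cover the interval of length $|H_\sigma(\theta_a)|$ centred at $\theta_a$.*

Indeed, the root is continuous in $x$. At $x=\pm1$ it lies on opposite sides of $\theta_a$, at distance at least $\frac23|H_\sigma(\theta_a)|$.

### 7.3. Perturbations that averages cannot see

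In this subsection, $I\subset(-\infty,0]$ is a compact interval of length $\delta>0$, and $N\ge1$ is an integer.

**Lemma 6.** *If $\delta\ge12N$, the joint kernel of any $N$ linear functionals on $E$ contains some $\sigma$ with $\|\sigma\|\le1$ and $\max_I|H_\sigma|\ge\delta/(16N)$.*

*Proof.* Cut $I$ into $N+1$ blocks of length $h\ge6$. The kernel contains a nonzero $\sigma$ that is supported on $I$ and constant on each block. Normalize it so that $\sup|\sigma|=1/2$. Since $a_0\ge1/2$ on $I$, we have $\|\sigma\|\le1$.

Let $[\theta,\theta+h]$ be a block on which $|\sigma|=1/2$. The positive function $\xi(w-\theta)-\xi(w-\theta-h)$ has integral $h$. At most $2\log2$ of this integral lies outside the block. Therefore

$$|H_\sigma(\theta)-H_\sigma(\theta+h)|\ge\tfrac12(h-4\log2)\ge h/4.$$

At one endpoint of the block, $|H_\sigma|\ge h/8\ge\delta/(16N)$. □

Shorter intervals require oscillating perturbations. Let $\mathcal S=\{w\in\mathbb C:|\operatorname{Im}w|\le\pi\}$. Let $\mathcal T$ be the real vector space of functions that are holomorphic near $\mathcal S$, bounded on $\mathcal S$ and real on $\mathbb R$.

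Put $\chi(w)=1/(1+e^{w/2})$. On $\mathcal S$ we have $\operatorname{Re}e^{w/2}\ge0$, so $|\chi(w)|^2\le a_0(\operatorname{Re}w)\le1$. For $T\in\mathcal T$, define the real function

$$\sigma_T(w)=\frac{(\chi^2T)(w-i\pi)-(\chi^2T)(w+i\pi)}{2\pi i}.$$

Then

$$\|\sigma_T\|\le\frac1\pi\sup_{\mathcal S}|T|,\qquad H_{\sigma_T}=\chi^2T\ \text{ on }\mathbb R. \tag{8}$$

To obtain the identity, integrate $(\chi^2T)(w)/(1-e^{\theta-w})$ around long rectangles exhausting $\mathcal S$. The only pole is at $w=\theta$, with residue $(\chi^2T)(\theta)$. On the horizontal sides, $1/(1-e^{\theta-w})=\xi(\operatorname{Re}w-\theta)$. The contributions of the vertical sides tend to zero.

**Lemma 7.** *The joint kernel of any $N$ linear functionals on $\mathcal T$ contains some $T$ with $\sup_{\mathcal S}|T|\le1$ and*

$$\max_I|\chi^2T|\ge\begin{cases}\frac14e^{-\pi^2N/\delta}&\text{if }\delta\ge\pi,\\[2pt]\frac14(\delta/80)^N&\text{if }\delta<\pi.\end{cases}$$

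*Proof.* Let $\theta_0$ be the midpoint of $I$, and let $h=\max(1,\delta/\pi)$. The kernel contains a function

$$T(w)=P\big(\sin((w-\theta_0)/h)\big),$$

where $P$ is a nonzero real polynomial of degree at most $N$. Normalize it so that $\max_I|T|=1$.

If $\delta\ge\pi$, the sine covers $[-1,1]$ on $I$, so $|T|\le1$ on $\mathbb R$. Bernstein's growth bound for trigonometric polynomials of degree $N$ gives $|T|\le e^{N\pi/h}=e^{\pi^2N/\delta}$ on $\mathcal S$.

If $\delta<\pi$, then $|P|\le1$ on $[-\delta/\pi,\delta/\pi]$. Bernstein's growth bound for polynomials gives $|P(\zeta)|\le(1+2\pi|\zeta|/\delta)^N$ for complex $\zeta$. The sine is bounded by $\cosh\pi<11.6$ on $\mathcal S$, so $|T|\le(80/\delta)^N$ there.

Divide $T$ by the relevant bound, and use $\chi^2\ge1/4$ on $I$. □

### 7.4. The adversary

**Lemma 8.** *Suppose that $(10^4rW)^r\le\lambda^2$. There are admissible $a,a'$ such that $\mu_a$ and $\mu_{a'}$ give the same $m_1,\dots,m_{r+1}$ in (3), while $|\theta_a-\theta_{a'}|\ge e^{-4\lambda}$.*

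*Proof.* Put $\eta=1/(2r+4)$ and $N=2W$. The hypothesis implies $4/\eta\le\lambda/2$.

For $t=0,\dots,r+1$ we construct a segment

$$\{a_t+x\eta\sigma_t:|x|\le1\},\qquad\|\sigma_t\|\le1,$$

on which $m_1,\dots,m_t$ are constant. Its roots will cover an interval $I_t$ of length $\delta_t$. Each centre $a_t$ with $t\ge1$ lies on the preceding segment. All the functions involved are then within $(r+2)\eta=1/2$ of $a_0$, and so are admissible.

Start from $a_0$ and $\sigma_0=a_0$. The segment property gives $\delta_0=\eta\lambda$.

*The averaging layers.* Let $1\le t\le r$. The values $m_1,\dots,m_{t-1}$ on the current segment determine the features of layers $1,\dots,t$. These features have at most $W$ functionals. We choose $\sigma_t$ in their joint kernel.

- If $t<r$ and $\delta_{t-1}\ge12N$, apply Lemma 6 on $I_{t-1}$.
- Otherwise, apply Lemma 7 on $I_{t-1}$, requiring both $\sigma_T$ and $\sigma_{\chi T}$ to lie in the kernel. These are at most $N$ linear conditions on $T$. Set $\sigma_t=\sigma_T$.

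Let $\omega_t$ be the lower bound given by the lemma used. Choose a point of $I_{t-1}$ where $|H_{\sigma_t}|\ge\omega_t$, and let $a_t$ be an element of the current segment whose root is that point.

By induction over the layers in (3), adding a multiple of $\sigma_t$ to $a_t$ leaves $m_1,\dots,m_t$ unchanged. The segment property gives an interval $I_t$ centred at $\theta_{a_t}$, of length $\delta_t=\eta\omega_t$.

*The resolution.* Define

$$\Psi(\delta)=\begin{cases}1/\delta&\text{if }\delta\ge1,\\1+\log(1/\delta)&\text{if }\delta\le1.\end{cases}$$

This function is decreasing, and $\Psi(\delta)\le1/\delta$ for all $\delta>0$. A step that uses Lemma 6 gives

$$\Psi(\delta_t)\le\frac{16N}\eta\Psi(\delta_{t-1}).$$

A step that uses Lemma 7 gives

$$\Psi(\delta_t)\le1+\log\frac4\eta+15N\,\Psi(\delta_{t-1})\le\frac4\eta+15N\,\Psi(\delta_{t-1}). \tag{9}$$

For $\delta_{t-1}\ge\pi$, this follows from $\pi^2\le15$. For $\delta=\delta_{t-1}<\pi$, use $\Psi(\delta)\ge1/\pi$ to get $\log(80/\delta)\le(\pi\log80+1)\Psi(\delta)\le15\Psi(\delta)$.

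When $t<r$, Lemma 7 is used only if $\Psi(\delta_{t-1})>1/(12N)$. Thus every step with $t<r$ multiplies $\Psi$ by at most $Q=64N/\eta\le768rW$. Applying (9) at $t=r$, and using $1/\eta\le6^r$, we obtain

$$\Psi(\delta_r)\le\frac4\eta+\frac{Q^r}{\eta\lambda}\le\frac\lambda2+\frac{(4608\,rW)^r}{\lambda}\le\lambda.$$

Hence $\delta_r\ge e^{1-\lambda}$.

*The output average.* The values $m_1,\dots,m_r$ now determine the output feature, which has one functional. Let $T$ be the function chosen at step $r$. Choose reals $\alpha_0,\alpha_1$ with $\max(|\alpha_0|,|\alpha_1|)=1$ so that this functional vanishes on

$$\sigma_{r+1}=\alpha_0\sigma_T+\alpha_1\sigma_{\chi T}.$$

All earlier functionals vanish on it too. By (8), we have $\|\sigma_{r+1}\|\le1$ and $H_{\sigma_{r+1}}=(\alpha_0+\alpha_1\chi)\chi^2T$.

Cauchy's estimate gives $|(\chi^2T)'|\le1$ on $\mathbb R$. Since $\delta_r\le\omega_r/6$, it follows that $|\chi^2T|\ge\omega_r-\delta_r/2\ge\delta_r$ throughout $I_r$.

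If $|\alpha_1|\le1/2$, then $|\alpha_0|=1$ and $|\alpha_0+\alpha_1\chi|\ge1/2$. Otherwise, note that $-\chi'\ge e^{-\lambda}/8$ on $[-2\lambda,0]$. In either case, $|\alpha_0+\alpha_1\chi|\ge\delta_re^{-\lambda}/32$ at one endpoint of $I_r$.

Let $a_{r+1}$ be an element of the current segment whose root is this endpoint. The last segment has constant $m_1,\dots,m_{r+1}$. Its roots cover an interval of length at least

$$\eta\,\delta_r^2e^{-\lambda}/32\ge e^{-4\lambda},$$

where we used $\eta\ge8/\lambda$. □

### 7.5. End of the proof

Take $\lambda=(\gamma/7)\log B$ and $c_\gamma=10^{-4}(\gamma/7)^2$. The hypothesis of Theorem 2 gives $(10^4rW)^r\le\lambda^2$. It also gives

$$R\le2(8V)^{r+1}(V+3)\le(16W)^{3r}\le\lambda^6.$$

In particular $n\ge B/2$ for large $B$. Here and below, the threshold on $B$ depends only on $\gamma$.

Let $a,a'$ be given by Lemma 8, and put $p_a=e^{\theta_a}$. Since both roots are at least $-2\lambda$,

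$$|p_a-p_{a'}|\ge e^{-6\lambda}=B^{-6\gamma/7}.$$

Set $p_\pm=p_a\pm B^{-1/2}$. For large $B$ we have $B^{-1/7}/2\le p_-<p_+<1$. Apply Lemma 5 to $\mu_a$ and the two functions $\psi_{p_\pm}$, and call the resulting batch $y$.

We have $|\log p_\pm-\theta_a|\ge B^{-1/2}$. So (6) and (7) give

$$n\int\psi_{p_-}\,d\mu_a\ge\frac{\sqrt B}{8\lambda},\qquad n\int\psi_{p_+}\,d\mu_a\le-\frac{\sqrt B}{8\lambda}.$$

The errors in Lemma 5 are at most $4\lambda^6B^{1/7}$. For large $B$, the likelihood of $y$ therefore satisfies

$$(\log L)'(p_-)\ge\nu,\qquad(\log L)'(p_+)\le-\nu,\qquad\nu=\frac{\sqrt B}{16\lambda}.$$

By log-concavity, conditionally on $p>p_+$, the excess $p-p_+$ is stochastically dominated by an exponential variable of rate $\nu$. The same holds on the left of $p_-$. Hence

$$\mathbb E\big[(p-p_a)^2\mid y\big]^{1/2}\le B^{-1/2}+\frac{\sqrt2}{\nu}\le\frac{2\log B}{\sqrt B}.$$

This bounds both $s(y)$ and $|M(y)-p_a|$.

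The same construction for $a'$ gives a batch $y'$ with the same bounds. By (1), for large $B$,

$$|D^*(y)-D^*(y')|\ge B^{-6\gamma/7}-\frac{4\log B}{\sqrt B}-\frac2B\ge2B^{-\gamma}.$$

The network computes identical averages and the same output on $y$ and $y'$. Its error on one of them is therefore at least $B^{-\gamma}$. □

## References

- Bhattacharyya, D. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- Cybenko, G. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- Gal, S. and Miranker, W. L. Optimal sequential and parallel search for finding a root. *J. Combin. Theory Ser. A*, 1977.
- Huggins, J., Adams, R. and Broderick, T. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NIPS*, 2017.
- Kane, D. M. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.*, 2015. arXiv:1112.4900.
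- Karras, T., Aila, T., Laine, S. and Lehtinen, J. Progressive growing of GANs for improved quality, stability, and variation. *ICLR*, 2018.
- Lin, Z., Khetan, A., Fanti, G. and Oh, S. PacGAN: the power of two samples in generative adversarial networks. *NeurIPS*, 2018.
- Lucas, T., Tallec, C., Verbeek, J. and Ollivier, Y. Mixed batches and symmetric discriminators for GAN training. *ICML*, 2018. arXiv:1806.07185.
- Munro, J. I. and Paterson, M. S. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.
- Newman, D. J. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- Salimans, T., Goodfellow, I., Zaremba, W., Cheung, V., Radford, A. and Chen, X. Improved techniques for training GANs. *NIPS*, 2016.
- Syed, A., Nambiar, A. and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- Traub, J. F. and Woźniakowski, H. *A General Theory of Optimal Algorithms*. Academic Press, 1980.
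- Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I. and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.
- Wagstaff, E., Fuchs, F., Engelcke, M., Osborne, M. and Posner, I. Universal approximation of functions on sets. *JMLR*, 2022.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. Deep sets. *NIPS*, 2017.
- Zweig, A. and Bruna, J. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.
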